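# Approximate isometries and a metric characterization of quasiconjugates

Claude

*Autonomous unpublished manuscript*

**Abstract** For $n\ge2$, we consider the bounded functions on $\mathbb R^n\setminus\{0\}$ that equal their $H$-biquasiconjugate. Every map of this class onto itself that changes uniform distances by at most $\varepsilon$ is within $2\varepsilon$ of the identity or of $H$-quasiconjugation, up to a linear change of variables and an additive constant. The same holds for the $R$-quasiconjugate. Set-valued maps are allowed, and among them the constant $2$ is optimal in the $H$ case. On the class of all bounded evenly quasiconvex functions, such maps are within $2\varepsilon$ of an affine change of variables plus a constant.

**Keywords** Quasiconjugate function · Set containment · Evenly quasiconvex function · Approximate isometry

## 1 Introduction

Quasiconjugates translate statements about level sets into dual statements. The quasiconjugate of Greenberg and Pierskalla [5] depends on a real parameter, which Thach [11,12] removed on two classes of functions. Suzuki and Kuroiwa [10] called his transforms the $H$- and $R$-quasiconjugate, characterized the identity $f=f^{HH}$, and used both transforms to characterize set containments.

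Containments also measure distance. The uniform distance between $f$ and $g$ is the least $r$ such that
$$\{f<\beta\}\subset\{g<\beta+r\}\quad\text{and}\quad\{g<\beta\}\subset\{f<\beta+r\}\qquad\text{for all }\beta\in\mathbb R.$$
Each of Thach's transforms preserves this distance on its own class, so an error in a constraint function produces an error of the same size in the dual description. Which other transforms have this property, exactly or approximately?

Dualities are usually characterized through order. This was done by Artstein-Avidan and Milman [1] for the Fenchel conjugate and by Böröczky and Schneider [3] for polarity, and Florentin and Segal [4] obtained stability results of this kind. On the metric side, Li and Mussnig [7] classified isometries of integral metrics on convex functions. Hyers and Ulam [6] approximated surjective $\varepsilon$-isometries of spaces of continuous functions by isometries, and Omladič and Šemrl [9] found the sharp bound $2\varepsilon$ for Banach spaces. These theorems do not apply to Thach's classes, which are not even convex. Lochmann [8] treated spaces of $1$-Lipschitz functions, assuming in addition that the lattice operations are approximately preserved.

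In this paper we answer the question for bounded functions of $n\ge2$ variables and surjective, possibly set-valued, transforms. No assumption on order or continuity is made. A transform that changes distances by at most $\varepsilon$ is within $2\varepsilon$ of
$$f\mapsto f\circ A+c\qquad\text{or}\qquad f\mapsto f^H\circ A+c,$$
with $A$ linear and invertible, and likewise for $f^R$ (Theorem 2). For set-valued transforms of the $H$ class the constant $2$ cannot be improved (Theorem 3). On the class of all bounded evenly quasiconvex functions, nothing resembling the second alternative occurs (Theorem 4). To our knowledge, the classification is new even for $\varepsilon=0$.

## 2 Notation and preliminaries

Let $n\ge2$, $\Omega=\mathbb R^n\setminus\{0\}$ and $\lambda\in\{1,-1\}$. For bounded functions we put $\|f\|=\sup|f|$ and $d(f,g)=\|f-g\|$. The function $1_C$ equals $1$ on $C$ and $0$ elsewhere. For $\xi,x\in\Omega$, let
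$$S(\xi)=\{z\in\Omega\mid\langle\xi,z\rangle\ge\lambda\},\qquad P(x)=\{tx\mid t>0,\ \lambda t\le\lambda\}.$$
Thus $P(x)$ is a segment if $\lambda=1$ and a halfline if $\lambda=-1$. Note that $x\in S(\xi)$ if and only if $\xi\in S(x)$.

**Definition 1** ([10–12]) The quasiconjugate of a bounded function $f:\Omega\to\mathbb R$ is
$$f^\#(\xi)=-\inf_{S(\xi)}f\qquad(\xi\in\Omega).$$
It is the $H$-quasiconjugate $f^H$ if $\lambda=1$, and the $R$-quasiconjugate $f^R$ if $\lambda=-1$. We denote by $Q=Q^n_\lambda$ the set of bounded $f$ with $f^{\#\#}=f$, that is, with
$$f(x)=\sup\Big\{\inf_{S(\xi)}f\ \Big|\ x\in S(\xi)\Big\}\qquad(x\in\Omega).\tag{1}$$

The origin is restored by putting $f(0)=\inf f$ if $\lambda=1$, and $f(0)=\sup f$ if $\lambda=-1$. By [10, Theorem 1], $Q^n_1$ then consists of the bounded $H$-evenly quasiconvex functions with this value at the origin.

Clearly $f^{\#\#}\le f$ and $(f+c)^\#=f^\#-c$, and $f\le g$ implies $g^\#\le f^\#$. Hence $f^\#\in Q$ for every bounded $f$, and
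$$\sup(f^\#-g^\#)=\sup(g-f)\qquad(f,g\in Q).\tag{2}$$
By (1), $Q$ is closed under finite maxima, positive multiples, addition of constants, and composition with $A\in GL(n)$. We call the maps
$$f\mapsto f\circ A,\qquad f\mapsto f^\#\circ A\qquad(A\in GL(n))$$
*standard*. They are isometries of $Q$ onto itself. They are also positively homogeneous, so two standard maps at bounded distance from each other coincide.

**Definition 2** Let $\varepsilon\ge0$. An *$\varepsilon$-isometry* between metric spaces $Q$ and $Q'$ is a set $T\subset Q\times Q'$ that projects onto both factors and satisfies
$$|d(f',g')-d(f,g)|\le\varepsilon\qquad\text{for all }(f,f'),(g,g')\in T.$$

The graph of a surjective map that changes distances by at most $\varepsilon$ is an example. If $T$ is an $\varepsilon$-isometry, so is the inverse relation $T^{-1}$.

**Lemma 1** *Let $x,y,\xi\in\Omega$.*

(i) *$y\in P(x)$ if and only if $S(y)\subset S(x)$. In that case $f(y)\le f(x)$ for all $f\in Q$.*

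(ii) *$\langle\xi,x\rangle=\lambda$ if and only if $S(\xi)\cap P(x)=\{x\}$. If $x\notin S(\xi)$, this intersection is empty.*

(iii) *The functions $-1_{P(x)}$, $-1_{P(x)\setminus\{x\}}$, $1_{S(\xi)}$ and $\operatorname{sgn}(\langle\xi,\cdot\rangle-\lambda)$ belong to $Q$, where $\operatorname{sgn}0=0$.*

*Proof* (i) The inclusion forces $y=tx$ with $t>0$, and then it means $\lambda/t\ge\lambda$. The last assertion follows from (1).

(ii) The points of $P(x)\setminus\{x\}$ are the $tx$ with $t>0$ and $\lambda t<\lambda$. None of them lies in $S(\xi)$ if $\langle\xi,x\rangle\le\lambda$. Those close to $x$ do if $\langle\xi,x\rangle>\lambda$.

(iii) At each $y$ where the function is not minimal, we need a set $S(\zeta)\ni y$ on which the function is at least its value at $y$. For the first two functions, take $\zeta\in S(y)\setminus S(x)$ if $y\notin P(x)$, and take $\zeta$ with $\langle\zeta,x\rangle=\lambda$ if $y=x$. For the last two, take $\zeta=\xi$ if $\langle\xi,y\rangle=\lambda$, and take $\zeta\in P(\xi)\setminus\{\xi\}$ close to $\xi$ if $\langle\xi,y\rangle>\lambda$. □

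We shall also use the fundamental theorem of affine geometry [2, Section 2.6]: for $n\ge2$, a bijection of $\mathbb R^n$ that maps lines onto lines is affine.

## 3 Approximate isometries up to a bounded error

In this section, we show that an $\varepsilon$-isometry is at bounded distance from a standard map. We read the values of a function from its distances to remote functions. This idea comes from the theory of horofunctions; see Walsh [13].

Let $V$ be the disjoint union of $\Omega$ and a copy $\Omega^*=\{\xi^*\mid\xi\in\Omega\}$, and put $P(\xi^*)=P(\xi)^*$. For $f\in Q$, define $\hat f:V\to\mathbb R$ by
$$\hat f(x)=f(x),\qquad\hat f(\xi^*)=f^\#(\xi).$$
Then $|\hat f|\le\|f\|$.

**Proposition 1** *For all $f,g\in Q$,*

(i) *$d(f,g)=\sup_V(\hat f-\hat g)$.*

*Moreover, for $v\in V$ and $M>0$ there are $p=p_{v,M}$ and $q=q_{v,M}$ in $Q$ such that*

(ii) *$\hat p=-M$ on $P(v)$, $\hat p\ge0$ elsewhere, and $d(f,p)=\hat f(v)+M$ whenever $f\in Q$ and $2\|f\|\le M$;*

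(iii) *$\hat q(v)=\hat p(v)+M$, and $\hat q\le\hat p$ on $V\setminus\{v\}$.*

*Proof* Statement (i) follows from (2). Quasiconjugation exchanges the two copies of $\Omega$, so for the rest we may assume $v=x\in\Omega$. Put $p=-M1_{P(x)}$ and $q=-M1_{P(x)\setminus\{x\}}$. Since $p\le q\le0$, we have $p^\#\ge q^\#\ge0$. This gives everything except the distance formula. On $P(x)$ we have $0\le f-p\le f(x)+M$, with equality on the right at $x$. Elsewhere $|f-p|\le\|f\|\le f(x)+M$. □

Let $T$ be an $\varepsilon$-isometry between $Q=Q^n_\lambda$ and $Q'=Q^m_\mu$, with corresponding sets $V$ and $V'$. Put $\kappa=4\varepsilon+1$. We say that $v\in V$ and $w\in V'$ are *linked on* $F\subset T$ if the numbers $\hat f'(w)-\hat f(v)$, $(f,f')\in F$, differ from each other by at most $\kappa$.

**Lemma 2** *If $F\subset T$ is finite, every $v\in V$ is linked on $F$ to some $w\in V'$.*

*Proof* Take $M>\kappa$, $a=q_{v,M}$ and $b=p_{v,M}$. Enlarge $F$ so that it contains pairs $(a,a')$ and $(b,b')$. Below, $(f,f')$ ranges over $F$.

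By Proposition 1 (ii), there is $p\in Q$ with $d(f,p)-d(a,p)=\hat f(v)-\hat a(v)$. Choose $(p,p')\in T$, and $w\in V'$ with $\hat a'(w)-\hat p'(w)\ge d(a',p')-1$. Then
$$\hat f'(w)-\hat a'(w)\le d(f',p')-d(a',p')+1\le\hat f(v)-\hat a(v)+2\varepsilon+1.\tag{3}$$
Likewise there is $k'\in Q'$ with $d(f',k')-d(a',k')=\hat f'(w)-\hat a'(w)$. Choose $(k,k')\in T$. Then
$$d(f,k)-d(a,k)\le\hat f'(w)-\hat a'(w)+2\varepsilon.\tag{4}$$
For the pair $(b,b')$, inequalities (3) and (4) give $d(b,k)-d(a,k)\le\kappa-M<0$. Hence, on $V\setminus\{v\}$,
$$\hat a-\hat k\le\hat b-\hat k\le d(b,k)<d(a,k).$$
It follows that $d(a,k)=\hat a(v)-\hat k(v)$, so the left side of (4) is at least $\hat f(v)-\hat a(v)$. Together with (3), this yields
$$-2\varepsilon\le\big(\hat f'(w)-\hat f(v)\big)-\big(\hat a'(w)-\hat a(v)\big)\le2\varepsilon+1.\qquad\square$$

**Proposition 2** *There are a bijection $\sigma:V\to V'$ and $K<\infty$ such that $|\hat f'(\sigma v)-\hat f(v)|\le K$ for all $v\in V$ and $(f,f')\in T$.*

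*Proof* Let $w\in V'$. Take $M>\kappa+\varepsilon$, $a'=q_{w,M}$, $b'=p_{w,M}$, and pairs $(a,a'),(b,b')\in T$. Since $d(a,b)>\kappa$, some $v$ satisfies $\hat a(v)-\hat b(v)>\kappa$.

Let $F\subset T$ be any finite set containing these two pairs. By Lemma 2, $v$ is linked on $F$ to some $u$. Then $\hat a'(u)>\hat b'(u)$, so $u=w$ by Proposition 1 (iii). As $F$ is arbitrary, $v$ and $w$ are linked on $T$. The same argument for $T^{-1}$ shows that every $v$ is linked on $T$ to some $w$.

If $v$ were linked on $T$ to distinct $w_1,w_2$, then $\hat f'(w_1)-\hat f'(w_2)$ would be bounded on $Q'$. But its values at $q_{w_1,M}$ and $p_{w_1,M}$ differ by at least $M$, for every $M$. By symmetry, linking therefore defines a bijection $\sigma$. For any fixed $(f_0,f_0')\in T$ we may take $K=\kappa+\|f_0\|+\|f_0'\|$. □

**Theorem 1** *Let $n,m\ge2$, and let $T$ be an $\varepsilon$-isometry between $Q^n_\lambda$ and $Q^m_\mu$. Then $n=m$, $\lambda=\mu$, and there is a unique standard map $U$ such that $d(f',Uf)$ is bounded for $(f,f')\in T$.*

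*Proof* Make $V$ a bipartite graph by joining $x$ and $\xi^*$ when $x\in S(\xi)$. Two vertices $v,w$ are adjacent if and only if $\hat f(v)+\hat f(w)$ is bounded below on $Q$. Indeed, the sum is nonnegative for adjacent vertices. For vertices in the same copy of $\Omega$, constant functions make it unbounded below. For $x\notin S(\xi)$, the function $p_{x,M}$ gives the sum $-M$ at $x$ and $\xi^*$.

Consequently $\sigma$ is a graph isomorphism. The graph is connected: independent points of $\Omega$ have a common neighbor, dependent points are both independent of a third, and every $\xi^*$ has a neighbor. Thus $\sigma$ preserves or exchanges the two parts. Replacing $T$ by $\{(f^\#,f')\mid(f,f')\in T\}$ if necessary, we may write $\sigma x=\varphi(x)$ and $\sigma\xi^*=\psi(\xi)^*$, where
$$\langle\xi,x\rangle\ge\lambda\iff\langle\psi(\xi),\varphi(x)\rangle\ge\mu.\tag{5}$$
By Lemma 1 (i), $\varphi$ maps $P(x)$ onto $P(\varphi(x))$, the latter being defined with $\mu$. By Lemma 1 (ii), (5) then also holds with equalities on both sides. Put $\varphi(0)=0$. Both $\varphi$ and $\varphi^{-1}$ map hyperplanes missing the origin onto such hyperplanes.

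Two distinct nonzero points are dependent exactly when no such hyperplane contains both. The line through two independent points is the intersection of all such hyperplanes containing them. Hence $\varphi$ and $\varphi^{-1}$ map lines onto lines. They therefore preserve chains of affine subspaces, so $n=m$, and $\varphi$ is linear by the fundamental theorem.

Comparing hyperplanes gives $\varphi^{\mathsf T}\psi(\xi)=(\mu/\lambda)\xi$. If $\mu=-\lambda$, the right side of (5) would read $\langle\xi,x\rangle\le\lambda$. Thus $\mu=\lambda$, and Proposition 2 gives $d(f',f\circ\varphi^{-1})\le K$. Uniqueness was noted in Section 2. □

## 4 Characterization of $H$- and $R$-quasiconjugacy

The bound just obtained depends on $T$. In this section we replace it by $2\varepsilon$, after adding a constant.

In the next three lemmas, $T\subset Q\times Q$ is an $\varepsilon$-isometry with $d(f,f')\le K$ on $T$. For $\tau=(f,f')\in T$ put $\Delta_\tau=\hat f'-\hat f$, so that $|\Delta_\tau|\le K$ on $V$. Fix $N>4K+\varepsilon+1$. We say that $h\in Q$ *jumps at* $v$ if $\hat h\le\hat h(v)-N$ on $P(v)\setminus\{v\}$.

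**Lemma 3** *Let $\tau=(f,f')$ and $\rho=(h,h')$ belong to $T$, and let $v\in V$.*

(i) *For every $\theta\in(0,1)$ there is $w\in P(v)$ with $\hat h(w)\ge\hat h(v)-2K-\varepsilon-1$ and*
$$\hat f'(w)-\hat f(v)\le\hat h'(w)-\hat h(v)+2\varepsilon+\theta.$$

(ii) *If $h$ jumps at $v$, then $|\Delta_\tau(v)-\Delta_\rho(v)|\le2\varepsilon$.*

*Proof* (i) Take $M>2\|f\|+2\|h\|+2K+\varepsilon+1$, $p=p_{v,M}$ and $(p,p')\in T$. Choose $w$ with
$$\hat h'(w)-\hat p'(w)\ge d(h',p')-\theta\ge\hat h(v)+M-\varepsilon-\theta.\tag{6}$$
Then
$$\hat h(w)-\hat p(w)\ge\hat h(v)+M-2K-\varepsilon-1>\|h\|.$$
So $\hat p(w)<0$, which means $w\in P(v)$ and $\hat p(w)=-M$. This proves the first inequality. For the second, subtract (6) from
$$\hat f'(w)-\hat p'(w)\le d(f',p')\le\hat f(v)+M+\varepsilon.$$

(ii) The jump forces $w=v$ in (i), so $\Delta_\tau(v)\le\Delta_\rho(v)+2\varepsilon$. On $P(v)\setminus\{v\}$ we also have $\hat h'\le\hat h'(v)-(N-2K)$, and $N-2K>2K+\varepsilon+1$. Hence the same argument applies to $T^{-1}$ and gives the other inequality. □

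**Lemma 4** *Let $\langle\zeta,x\rangle=\lambda$, $h=N1_{S(\zeta)}$ and $(h,h')\in T$. Then $h$ jumps at $x$, and $h'\ge h'(x)$ on $S(\zeta)$.*

*Proof* The jump follows from Lemma 1 (ii). We have $h'\le K$ outside $S(\zeta)$, and $h'(x)>K$. Let $K<t<h'(x)$. By (1), $h'>t$ on some $S(\xi)\ni x$. Then $S(\xi)\subset S(\zeta)$, so $\xi\in P(\zeta)\cap S(x)=\{\zeta\}$. Thus $h'>t$ on $S(\zeta)$ for every such $t$. □

**Lemma 5** *If $x,\eta\in\Omega$ and $x\notin S(\eta)$, there is $\rho=(h,h')\in T$ such that $h$ jumps at $x$ and at $\eta^*$, and $\Delta_\rho(x)+\Delta_\rho(\eta^*)\le0$.*

*Proof* Choose $\zeta$ independent of $\eta$ with $\langle\zeta,x\rangle=\lambda$. Put
$$\zeta_1=2\eta-\zeta,\qquad u(z)=\max\{\langle\zeta,z\rangle,\langle\zeta_1,z\rangle\}-\lambda,\qquad h=N\operatorname{sgn}u.$$
Then $h\in Q$ by Lemma 1 (iii). Take any $\rho=(h,h')\in T$.

Since $\langle\zeta_1,x\rangle<\lambda$, we have $h(x)=0$ and $h=-N$ on $P(x)\setminus\{x\}$. So $h$ jumps at $x$.

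The set $Z=\{z\mid\langle\zeta,z\rangle=\langle\zeta_1,z\rangle=\lambda\}$ is nonempty. Since $\eta=(\zeta+\zeta_1)/2$, it lies in the hyperplane $\langle\eta,\cdot\rangle=\lambda$, and $h$ equals $0$ on $Z$ and $N$ on $S(\eta)\setminus Z$. Hence $h^\#(\eta)=0$ and $h^\#=-N$ on $P(\eta)\setminus\{\eta\}$, so $h$ jumps at $\eta^*$. As $N>2K$, we also obtain
$$\Delta_\rho(x)+\Delta_\rho(\eta^*)=h'(x)-\inf_Zh'.$$

Suppose that $h'(x)>h'(z)$ for some $z\in Z$. By (1), $h'>h'(z)$ on some $S(\xi)\ni x$. In particular $\langle\xi,z\rangle<\lambda$. On $\Omega\cap\{u<0\}$ we have $h'\le K-N<h'(z)$, so this set misses $S(\xi)$. Therefore $\langle\xi,\cdot\rangle\le\lambda$ on its closure $\{u\le0\}$, which contains $2x-z$. Now
$$2\langle\xi,x\rangle=\langle\xi,z\rangle+\langle\xi,2x-z\rangle<2\lambda,$$
contrary to $x\in S(\xi)$. □

We can now prove the main result.

**Theorem 2** *Let $n\ge2$, $\lambda\in\{1,-1\}$, and let $T$ be an $\varepsilon$-isometry between $Q^n_\lambda$ and itself. There are a unique standard map $U$ and a constant $c$ such that*
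$$d(f',Uf+c)\le2\varepsilon\qquad\text{for all }(f,f')\in T.$$

*Proof* Take $U$ from Theorem 1 and replace each $(f,f')$ by $(Uf,f')$. Lemmas 3–5 then apply. It suffices to prove
$$\sup(f'-f)+\sup(g-g')\le4\varepsilon$$
for all $\tau=(f,f')$ and $\pi=(g,g')$ in $T$. Indeed, all values of all differences $f'-f$ then lie in one closed interval of length $4\varepsilon$, and we take its midpoint as $c$.

By (1), it is enough to prove $\alpha+\beta\le4\varepsilon$, where $x\in S(\xi)$, $y\in S(\eta)$ and
$$\alpha=\inf_{S(\xi)}f'-f(x),\qquad\beta=\inf_{S(\eta)}g-g'(y).$$
Suppose first that $y$ is a positive multiple of $x$. Passing to $T^{-1}$ exchanges the roles of $\alpha$ and $\beta$, so we may assume $x\in P(y)$. If in addition $x\in S(\eta)$, we replace $y$ by $x$, which does not decrease $\beta$. After this reduction three cases remain. In each we use
$$\alpha\le\Delta_\tau(x),\qquad\beta\le-\Delta_\pi(y),\qquad\beta\le\Delta_\pi(\eta^*).$$

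*Case 1: $x\notin S(\eta)$.* With $\rho$ from Lemma 5, Lemma 3 (ii) gives
$$\alpha+\beta\le\Delta_\rho(x)+\Delta_\rho(\eta^*)+4\varepsilon\le4\varepsilon.$$

*Case 2: $x=y$, or $x$ and $y$ are independent.* Choose $\zeta$ with $\langle\zeta,x\rangle=\langle\zeta,y\rangle=\lambda$, and $\rho=(h,h')$ as in Lemma 4. Then $h$ jumps at both points and $\Delta_\rho(x)=\Delta_\rho(y)$. By Lemma 3 (ii), $\Delta_\tau(x)-\Delta_\pi(y)\le4\varepsilon$.

*Case 3: $x\in S(\eta)$ and $y$ is a negative multiple of $x$.* Since $S(\eta)$ contains both points, $\lambda=-1$. Choose $\zeta$ with $\langle\zeta,x\rangle=-1$, and $\rho=(h,h')$ as in Lemma 4. Then $P(y)\subset S(\zeta)$. Lemma 3 (i), applied at $y$ with $\rho,\pi$ in place of $\tau,\rho$, gives $w\in P(y)$ with
$$h'(w)-N\le g'(w)-g(y)+2\varepsilon+\theta.$$
Here $h'(x)\le h'(w)$ and $g'(w)\le g'(y)$. Letting $\theta\to0$, we get $\Delta_\rho(x)\le\Delta_\pi(y)+2\varepsilon$. Since $h$ jumps at $x$, again $\Delta_\tau(x)-\Delta_\pi(y)\le4\varepsilon$. □

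**Corollary 1** *For $n\ge2$, the surjective isometries of $Q^n_\lambda$ are exactly the maps $f\mapsto f\circ A+c$ and $f\mapsto f^\#\circ A+c$, with $A\in GL(n)$ and $c\in\mathbb R$.*

The inequality $g\le f+r$ means that $\{f<\beta\}\subset\{g<\beta+r\}$ for all $\beta$. Accordingly, we say that a map $J$ *reverses containments within $\varepsilon$* if, for all $f,g$ and $r\in\mathbb R$,
$$g\le f+r\implies Jf\le Jg+r+\varepsilon,\qquad Jf\le Jg+r\implies g\le f+r+\varepsilon.$$

**Corollary 2** *Let $n\ge2$. If a surjective map $J:Q^n_\lambda\to Q^n_\lambda$ reverses containments within $\varepsilon$, there are $A\in GL(n)$ and $c$ such that $d(Jf,f^\#\circ A+c)\le2\varepsilon$ for all $f$.*

*Proof* The numbers $\sup(Jf-Jg)$ and $\sup(g-f)$ differ by at most $\varepsilon$, so Theorem 2 applies. For constant functions $t$ we have $Jt\le J0-t+\varepsilon$. Letting $t\to\infty$ excludes $Uf=f\circ A$. □

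## 5 Optimality of the constant

**Theorem 3** *For $n\ge2$ and $\varepsilon>0$ there is a set-valued $\varepsilon$-isometry $T$ between $Q^n_1$ and itself such that, for every standard $U$ and every $c$,*
$$\sup_{(f,f')\in T}d(f',Uf+c)\ge2\varepsilon.$$

*Proof* By scaling we may take $\varepsilon=1$. Let $e=(1,0,\dots,0)$, and let $B$ be the open ball with center $e/2$ and radius $1/2$. Since $\sup_B\langle\xi,\cdot\rangle=(\xi_1+|\xi|)/2$,
$$e\in S(\xi),\quad S(\xi)\cap B=\emptyset\quad\implies\quad\xi=e.\tag{7}$$
Put $a=2(1-1_{B\cup\{e\}})$ and $b=2(1-1_B)$. Both belong to $Q$: in (1), use the tangent hyperplane at a nonzero boundary point of $B$, and strict separation at a point outside its closure. Write $\check f(x)=f(-x)$.

Call $(g,g')\in Q\times Q$ *admissible* if $g'-g$ takes values in $[0,1]$ where $x_1>0$, takes values in $[-1,0]$ where $x_1<0$, and vanishes where $x_1=0$. Let $T$ consist of $(a,b)$, $(\check b,\check a)$, and all admissible pairs satisfying
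$$|d(g',b)-d(g,a)|\le1,\qquad|d(g',\check a)-d(g,\check b)|\le1.\tag{8}$$
Two admissible pairs $(g,g')$ and $(h,h')$ satisfy $|(g'-h')-(g-h)|\le1$ pointwise. Also $d(a,\check b)=d(b,\check a)=2$. Thus $T$ satisfies the inequality of Definition 2.

The set $T$ is invariant under $(g,g')\mapsto(\check g',\check g)$. To show that both projections are onto, it therefore suffices to find a partner $g'$ for each $g\in Q$. Put $r=d(g,a)$, $s=d(g,\check b)$ and $y=-e$. Then $|g(e)|\le r$ and $|g(y)-2|\le s$.

*Lowering $g$ at $y$.* If $2-s<g(y)\le s+1$, put $g_1=g$. Otherwise put $k=g-1_{\{y\}}$ and $g_1=k^{\#\#}\in Q$. In this second case $g-1\le g_1\le k$, so $g_1(y)=g(y)-1$. We claim that $g_1(z)=g(z)$ whenever $z_1\ge0$.

Let $t<g(z)$. We need a set $S(\zeta)\ni z$ on which $k>t$. Choose $S(\xi)\ni z$ on which $g>t$. This set works unless $y\in S(\xi)$ and $g(y)-1\le t<g(y)$, so assume these conditions. If $g(y)>s+1$, then $g\le s<t$ on $-B$. By (7), $\xi=-e$, which contradicts $z_1\ge0$. Hence $g(y)=2-s$. Since $\check a\in Q$, some $S(\zeta)\ni z$ misses $(-B)\cup\{y\}$. On it $k=g\ge2-s>t$, which proves the claim.

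*Raising $g$ at $e$.* Let $m=\inf_{S(e)}g$. Put $g'=\max\{g_1,m+1\}$ on $S(e)$, and $g'=g_1$ elsewhere. For large $M$, this is the maximum of $g_1$ and $m+1-M+M1_{S(e)}$. So $g'\in Q$, and $(g,g')$ is admissible.

*Verification of* (8). Off $e$ we have $a=b$, so the suprema of $|g'-b|$ and $|g-a|$ over $\Omega\setminus\{e\}$ differ by at most $1$. Since $m\ge-r$, we have $1-r\le g'(e)\le r+1$. Hence $d(g',b)\le r+1$.

The bound $d(g',b)\ge r-1$ is clear unless $\sup_{\Omega\setminus\{e\}}|g-a|<r$. In that case $g(e)=\pm r$. If $g(e)=-r$, then $g'(e)=1-r$. If $g(e)=r$, then $\sup_Bg<g(e)$, so (1) and (7) give $m=r$ and $g'(e)=r+1$. Either way $|g'(e)-2|\ge r-1$.

Similarly, $\check a=\check b$ off $y$, and $|g'(y)|\le s+1$ by construction. So $d(g',\check a)\le s+1$. The bound $d(g',\check a)\ge s-1$ is clear unless $g(y)=2\pm s$, and then it follows from $g'(y)=1\pm s$.

Thus $T$ is a $1$-isometry. It is at bounded distance from the identity, so the supremum in the theorem is infinite unless $U$ is the identity. For the identity, the pairs $(a,b)$ and $(\check b,\check a)$ give the lower bound $\max\{|2-c|,|2+c|\}\ge2$. □

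## 6 The class of all bounded evenly quasiconvex functions

Let $E^n$ be the set of bounded functions on $\mathbb R^n$ whose level sets $\{f\le t\}$ are intersections of open halfspaces. In this section we show that $E^n$ carries no analogue of Thach's transforms, even approximately.

**Theorem 4** *Let $n\ge2$, and let $T$ be an $\varepsilon$-isometry between $E^n$ and itself. There are an affine bijection $\Phi$ of $\mathbb R^n$ and a constant $c$ such that $d(f',f\circ\Phi+c)\le2\varepsilon$ on $T$. In particular, no surjective map $E^n\to E^n$ reverses containments within a finite error.*

*Proof* Let $V$ consist of the points and the closed halfspaces of $\mathbb R^n$. For a point $x$ and a closed halfspace $S$, put
$$\hat f(x)=f(x),\qquad\hat f(S)=-\inf_Sf,\qquad P(x)=\{x\},$$
and let $P(S)$ be the set of closed halfspaces contained in $S$. Every $f\in E^n$ satisfies $f(x)=\sup_{S\ni x}\inf_Sf$, which gives Proposition 1 (i). Parts (ii) and (iii) hold with
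$$p_{x,M}=-M1_{\{x\}},\quad q_{x,M}=0,\quad p_{S,M}=M1_S,\quad q_{S,M}=M1_{\operatorname{int}S}.$$
Lemma 2, Proposition 2 and Lemma 3 use only Proposition 1 and $|\hat f|\le\|f\|$, so they remain valid.

As in Theorem 1, $\sigma$ is an automorphism of the connected bipartite graph given by $x\in S$. Distinct halfspaces can have nested sets of neighbors, whereas distinct points cannot. Hence $\sigma$ preserves the two parts, and its restriction to $\mathbb R^n$ permutes the closed halfspaces. The boundary of $S$ consists of the points of $S$ lying in no smaller closed halfspace. So $\sigma$ permutes the hyperplanes, hence also the lines, and is affine on $\mathbb R^n$. After a change of variables we may assume $d(f,f')\le K$ on $T$.

Given points $x,y$, choose $S$ with both on its boundary, and take $\rho=(N1_S,h')\in T$. A closed halfspace that contains $x$ or $y$ and lies in $S$ equals $S$. The proof of Lemma 4 therefore gives $h'(x)=h'(y)$. Every function jumps at every point, since $P(x)=\{x\}$. By Lemma 3 (ii), $\Delta_\tau(x)-\Delta_\pi(y)\le4\varepsilon$ for all $\tau,\pi\in T$, and the estimate follows.

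Finally, a surjective map $J$ reversing containments within $\varepsilon$ would be an $\varepsilon$-isometry with $Jt\le J0-t+\varepsilon$ for constants $t$. This contradicts the estimate as $t\to\infty$. □

## 7 Discussion

Table 1 compares our results with earlier ones. Nos. 1 and 2 assume that order is reversed, and No. 3 that it is approximately preserved. In No. 5, the alternative between approximate preservation and approximate reversal of order is part of the conclusion. The bound is the same as in No. 4, although no linear structure is available.

**Table 1** Characterizations of dualities and approximate isometries

| No. | Ref. | Objects | Assumption | Conclusion |
|---|---|---|---|---|
| 1 | [1] | Closed convex functions | Order reversing involution | Fenchel conjugate, up to affine terms |
| 2 | [3] | Convex bodies with $0$ in the interior | Order reversing involution | Polarity, up to a linear map |
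| 3 | [8] | $1$-Lipschitz functions | Approximate isometry and lattice isomorphism | Within $62\varepsilon$ of a composition map |
| 4 | [9] | Real Banach spaces | Surjective $\varepsilon$-isometry | Within $2\varepsilon$ of an affine isometry |
| 5 | Theorem 2 | $Q^n_{\pm1}$, $n\ge2$ | $\varepsilon$-isometry | Within $2\varepsilon$ of $f\circ A+c$ or $f^\#\circ A+c$ |
| 6 | Theorem 4 | $E^n$, $n\ge2$ | $\varepsilon$-isometry | Within $2\varepsilon$ of $f\circ\Phi+c$ |

Theorem 1 also separates the two quasiconjugates used in [10]. Their definitions differ only in a sign, but for $n\ge2$ there is no $\varepsilon$-isometry between their classes for any $\varepsilon$.

*Remark 1* The assumption $n\ge2$ is needed. For $n=1$, the class $Q^1_1$ consists of the bounded functions that are nondecreasing in $|x|$ on each halfline. Substitution of $x^3$ for $x$ is a positively homogeneous surjective isometry that is not standard. Hence it is not at bounded distance from a standard map.

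*Remark 2* Theorem 3 concerns the $H$-quasiconjugate and uses a set-valued $\varepsilon$-isometry. We have not determined the best constant for single-valued maps, for the $R$-quasiconjugate, or for $E^n$. In each case it lies between $1$ and $2$. The lower bound comes from the bijection that exchanges the constant functions $0$ and $\varepsilon$ and fixes all other functions.

## References

1. Artstein-Avidan, S., Milman, V.: The concept of duality in convex analysis, and the characterization of the Legendre transform. Ann. of Math. **169**, 661–674 (2009)
2. Berger, M.: Geometry I. Springer, Berlin (1987)
3. Böröczky, K.J., Schneider, R.: A characterization of the duality mapping for convex bodies. Geom. Funct. Anal. **18**, 657–667 (2008)
4. Florentin, D., Segal, A.: Stability of order preserving transforms. In: Geometric Aspects of Functional Analysis, Lecture Notes in Math. **2050**. Springer, Berlin (2012)
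5. Greenberg, H.J., Pierskalla, W.P.: Quasi-conjugate functions and surrogate duality. Cah. Cent. Étud. Rech. Opér. **15**, 437–448 (1973)
6. Hyers, D.H., Ulam, S.M.: Approximate isometries of the space of continuous functions. Ann. of Math. **48**, 285–289 (1947)
7. Li, B., Mussnig, F.: Metrics and isometries for convex functions. arXiv:2010.12846
8. Lochmann, A.: Rough isometries of Lipschitz function spaces. arXiv:0710.1109
9. Omladič, M., Šemrl, P.: On non linear perturbations of isometries. Math. Ann. **303**, 617–628 (1995)
10. Suzuki, S., Kuroiwa, D.: Set containment characterization for quasiconvex programming. J. Global Optim. **45**, 551–563 (2009)
11. Thach, P.T.: Quasiconjugates of functions, duality relationship between quasiconvex minimization under a reverse convex constraint and quasiconvex maximization under a convex constraint, and applications. J. Math. Anal. Appl. **159**, 299–322 (1991)
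12. Thach, P.T.: Diewert-Crouzeix conjugation for general quasiconvex duality and applications. J. Optim. Theory Appl. **86**, 719–743 (1995)
13. Walsh, C.: Hilbert and Thompson geometries isometric to infinite-dimensional Banach spaces. arXiv:1610.07508
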